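# One Price Is Enough: A Short Proof for Width Relaxations of Sparse Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse packing constraints arise when each action draws on only a few of many budgets. For a monotone submodular objective over $n$ items, with $m$ constraints and at most $k$ constraints per item, Bjorck et al. (2018) showed that greedy packing of an enlarged budget, followed by random rounding, gives an $\mathcal{O}(k\log m)$ approximation with $\mathcal{O}(n^2)$ function evaluations. Their proof rests on a regret bound for the hedge algorithm. We give a short, self-contained proof for the same algorithms and parameters. It compares the greedy solution with the optimum only once, at the price set by the first item that does not fit. The argument also suggests a one-pass variant, which has approximation factor $\mathcal{O}(k\log 2k)$ and needs only $n+1$ evaluations.

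## Introduction

Planning problems with recurring budgets have many constraints, but each action takes part in few of them. Releasing a predator against an invasive species, for example, uses only the money and staff of a single year. Bjorck et al. (2018) model such problems as submodular maximization under **column-sparse packing constraints**. Continuous methods achieve an $\mathcal{O}(k)$ approximation here (Bansal et al. 2012), at the cost of many function evaluations. The method of Bjorck et al. gives up a logarithmic factor and runs a greedy algorithm with exponentially growing prices on enlarged budgets.

The main work lies in bounding the value of this greedy algorithm. The original proof splits into cases according to the overlap with an optimal set, averages the dual vectors over all rounds, and invokes a regret bound. Azar and Gamzu (2012) treat the same selection rule more directly. They compare it with the optimum in every round and solve the resulting multiplicative recurrence with a logarithmic integral estimate.

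We show that **the last round suffices**. Marginal values only fall and prices only rise, so the item on which the algorithm stops has the lowest value-to-cost ratio of all items picked. It also has the highest ratio of all items left over. This one number bounds both what the algorithm has gained and what it has missed, and one telescoping sum connects the two bounds.

Our contributions are 1) **a short proof of the main theorem of Bjorck et al.**, with explicit constants and with no regret bound, averaged dual or multiplicative recurrence, and 2) **a one-pass algorithm** that improves both the approximation factor and the number of evaluations. The first does not depend on the second.

## Problem Formulation

Let $U$ be a set of $n$ items, and let $f:2^U\to\mathbb{R}_{\ge 0}$ be a monotone submodular function given by a value oracle. We write $f(u\mid S)=f(S\cup\{u\})-f(S)$, so submodularity says that $f(u\mid S)$ does not increase as $S$ grows. We take $f(\emptyset)=0$. Subtracting $f(\emptyset)$ does not affect the algorithms below, and adding it back can only improve an approximation factor.

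The constraints form a matrix $A\in[0,1]^{m\times n}$ with $m\ge2$. The column $A_u$ of each item $u$ has at most $k$ nonzero entries, where $1\le k\le m$. We call $A_{ju}$ the **weight** of $u$ in constraint $j$. The vector $AS=\sum_{u\in S}A_u$ lists the **loads** of a set $S$. The problem SUBSPPACK is

$$\mathrm{OPT}=\max_{S\subseteq U} f(S)\qquad s.t.\qquad AS\le \mathbf 1 .$$

This is the setting of Bjorck et al., in which budgets are scaled to one and each item is feasible alone. Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_1$ norm.

## Algorithms

We use two standard consequences of submodularity. The first bounds the optimum from above, and the second bounds the value of a subset from below.

**Proposition 1** *If $p\in\mathbb{R}^m_{\ge0}$ and $f(u\mid S)\le p^TA_u$ for every $u\notin S$, then $\mathrm{OPT}\le f(S)+\|p\|$.*

**Proof.** For an optimal set $O$, monotonicity and submodularity give
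$$f(O)-f(S)\le\sum_{u\in O\setminus S}f(u\mid S)\le p^TAO\le\|p\|.\qquad\blacksquare$$

**Proposition 2** *Order the items of $S$, and let $g_u$ be the marginal value of $u$ given its predecessors. Then $\sum_{u\in S}g_u=f(S)$, and $f(T)\ge\sum_{u\in T}g_u$ for every $T\subseteq S$.*

**Proof.** The first sum telescopes. When $T$ is built in the same order, each $u\in T$ joins a subset of its predecessors in $S$, so it adds at least $g_u$. ∎

### The Relaxation Scheme

The method of Bjorck et al. has two stages. Algorithm 1 packs the **$\gamma$-width relaxation** $AS\le\gamma\mathbf 1$. Algorithm 2 then thins the result until it fits the original budgets. The following is their Theorem 1, with the constants made explicit. We treat the stages in Theorems 2 and 3 and then combine them.

**Theorem 1** *Let $0<\epsilon\le1$ and $\gamma$ satisfy*
$$(1+\epsilon)^{\gamma-1}\ge 2m, \tag{1}$$
*and let $\lambda=4k\gamma$. Algorithm 1 followed by Algorithm 2 uses $\mathcal{O}(n^2)$ function evaluations and always returns a feasible set $T$, with*
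$$\mathbb{E}[f(T)]\ge\frac{\mathrm{OPT}}{8(1+2\epsilon)k\gamma}.$$
*The parameters $\gamma=\beta\log m$ and $\epsilon=\sqrt{1/\beta}$ of Bjorck et al. satisfy (1) for every constant $\beta\ge6$, and give the approximation factor $\mathcal{O}(k\log m)$.*

### Algorithms for Sparse Packing

Algorithm 1 keeps a price $y_j$ for each constraint and charges an item $u$ the **cost** $y^TA_u$. An item of cost zero is given ratio $+\infty$. The original pseudocode also normalizes $y$ after each round. That multiplies all ratios by a common positive factor and changes no choice, so we leave it out.

---
**Algorithm 1** RelaxedDualPacking$(\gamma,\epsilon)$, from (Bjorck et al. 2018)

1. $S\leftarrow\emptyset$, and $y_j\leftarrow1$ for all $j$
2. **while** $S\ne U$ **do**
3. &emsp; pick $r\notin S$ maximizing $f(r\mid S)/(y^TA_r)$
4. &emsp; **if** some load of $S\cup\{r\}$ exceeds $\gamma$ **then return** $S$
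5. &emsp; $S\leftarrow S\cup\{r\}$, and $y_j\leftarrow y_j(1+\epsilon)^{A_{jr}}$ for all $j$
6. **return** $S$

---

**Theorem 2** *Under (1), Algorithm 1 returns a set $S$ with $AS\le\gamma\mathbf 1$ and $\mathrm{OPT}\le(1+2\epsilon)f(S)$.*

**Proof.** Line 4 enforces the load bound. If $S=U$, the value bound follows from monotonicity. Otherwise let $r$ be the item that did not fit, let $y$ be the final prices, and let
$$\rho=\frac{f(r\mid S)}{y^TA_r}.$$
This is finite because $A_r\neq0$. No item outside $S$ has a larger ratio, so Proposition 1 with $p=\rho y$ gives
$$\mathrm{OPT}\le f(S)+\rho\|y\|. \tag{2}$$

In each earlier round $r$ was available, with no smaller marginal value and no larger cost. Hence the item chosen in that round had ratio at least $\rho$. If its cost was $c$, it raised $f$ by at least $\rho c$. It raised the sum of the prices by at most $\epsilon c$, since $(1+\epsilon)^a\le1+\epsilon a$ for $a\in[0,1]$. The prices initially sum to $m$, so adding over the rounds gives
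$$\rho\,(\|y\|-m)\le\epsilon f(S). \tag{3}$$

Since $r$ did not fit, some load of $S$ exceeds $\gamma-1$. By (1), the price of that constraint alone is at least $2m$. Thus $\|y\|-m\ge\|y\|/2$, and (3) gives $\rho\|y\|\le2\epsilon f(S)$. Substituting this in (2) finishes the proof. ∎

Algorithm 2 samples the relaxed solution and repairs each constraint with the deletion rule of Bansal et al. (2012). In line 6, a weight of exactly $1/2$ counts as small. This follows the analysis of Bjorck et al. Their pseudocode has a strict inequality there, which would let three items of weight $1/2$ survive together.

---
**Algorithm 2** Rounding$(\lambda,S)$, from (Bjorck et al. 2018)

1. put each item of $S$ in $R$ independently with probability $1/\lambda$, and set $T\leftarrow R$
2. **for** $j=1,\dots,m$ **do**
3. &emsp; $T_j\leftarrow\{u\in T: A_{ju}>0\}$
4. &emsp; **for** $u\in T_j$ **do**
5. &emsp;&emsp; **if** some $v\in T_j\setminus\{u\}$ has $A_{jv}>1/2$ **then** delete $u$ from $T$
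6. &emsp;&emsp; **if** $\sum_{v\in T_j:\,A_{jv}\le1/2}A_{jv}>1$ **then** delete $u$ from $T$
7. **return** $T$

---

**Theorem 3** *If $\gamma\ge1$, $AS\le\gamma\mathbf 1$ and $\lambda=4k\gamma$, then Algorithm 2 returns a feasible set $T$ with $\mathbb{E}[f(T)]\ge f(S)/(8k\gamma)$.*

**Proof.** If $T_j$ contains an item of weight above $1/2$, line 5 deletes all its other items. If it does not, line 6 deletes all of $T_j$ unless its load is at most 1. In both cases constraint $j$ holds afterwards, so $T$ is feasible.

Both deletion rules are covered by one event: if $u$ is deleted at constraint $j$, then
$$\sum_{v\in R\setminus\{u\}}A_{jv}>\frac12. \tag{4}$$
For line 5 this is immediate. For line 6 it holds because $u$ contributes at most $1/2$ to a sum that exceeds 1.

The left side of (4) is independent of whether $u$ is sampled, and its mean is at most $\gamma/\lambda=1/(4k)$. By Markov's inequality, (4) has probability at most $1/(2k)$. Only $k$ constraints can delete $u$, so each $u\in S$ is sampled and survives with probability at least $1/(2\lambda)$. By Proposition 2,
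$$\mathbb{E}[f(T)]\ge\sum_{u\in S}g_u\Pr[u\in T]\ge \frac{f(S)}{2\lambda}.\qquad\blacksquare$$

**Proof of Theorem 1.** Feasibility and the value bound follow from Theorems 2 and 3. Algorithm 1 has at most $n$ rounds of at most $n+1$ evaluations each, and Algorithm 2 makes none. For the stated parameters, $\beta\ge6$ and $\log m\ge1$ give $\epsilon(\gamma-1)\ge\frac{\beta-1}{\sqrt\beta}\log m\ge2\log m$. Since $1+\epsilon\ge2^\epsilon$, we get $(1+\epsilon)^{\gamma-1}\ge m^2\ge 2m$. ∎

### Performance Improvements

Theorem 1 is now proved, and this subsection is an addition to it. The proof of Theorem 2 needs only a price vector that covers the marginal values of the remaining items and whose sum is paid for by the chosen ones. Such prices can be built without searching for a best item. If they also start at zero, the term $m$ in (3) disappears. In Algorithm 3, $L_j(u)$ is the total weight in constraint $j$ of the items added to $S$ after $u$.

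---
**Algorithm 3** OnePassPacking

1. $S\leftarrow\emptyset$, and $p_j\leftarrow0$ for all $j$
2. **for** $u\in U$, in any order, **do**
3. &emsp; $g_u\leftarrow f(u\mid S)$
4. &emsp; **if** $g_u>p^TA_u$ **then**
5. &emsp;&emsp; $S\leftarrow S\cup\{u\}$, and $p_j\leftarrow 2^{A_{ju}}p_j+g_u/k$ for all $j$ with $A_{ju}>0$
6. **return** $W=\{u\in S: L_j(u)\le\log(4k)\text{ for all } j\text{ with }A_{ju}>0\}$

---

**Theorem 4** *Algorithm 3, followed by Algorithm 2 on $W$ with $\lambda=4k(3+\log k)$, uses at most $n+1$ function evaluations and returns a feasible set of expected value at least $\mathrm{OPT}/\big(48k(3+\log k)\big)$.*

**Proof.** Line 3 needs one new evaluation per item. Since $2^a\le1+a$ on $[0,1]$, accepting $u$ raises $\|p\|$ by at most $p^TA_u+g_u\le2g_u$. The final prices therefore satisfy $\|p\|\le2f(S)$. Marginal values only fall and prices only rise, so every rejected item has $f(u\mid S)\le p^TA_u$ at the end. Proposition 1 gives $\mathrm{OPT}\le3f(S)$.

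Unrolling line 5, the final prices are
$$p_j=\sum_{u\in S:\,A_{ju}>0}2^{L_j(u)}\,\frac{g_u}{k}.$$
Each $u\in S\setminus W$ thus contributes at least $4g_u$ to $\|p\|$, so $\sum_{u\in S\setminus W}g_u\le f(S)/2$. By Proposition 2, $f(W)\ge f(S)/2\ge\mathrm{OPT}/6$.

Finally, consider the earliest item of $W$ with positive weight in constraint $j$, if there is one. It weighs at most 1, and all later items together weigh at most $\log(4k)$. Hence $AW\le(3+\log k)\mathbf 1$, and Theorem 3 applies with $\gamma=3+\log k$. ∎

## Related Work

Algorithms 1 and 2 and the guarantee of Theorem 1 are due to Bjorck et al. (2018). The closest earlier analysis is that of Azar and Gamzu (2012), whose algorithm has the same selection rule and price update but a different stopping rule. Combining their argument with the rounding of Bansal et al. (2012) is the shortest earlier route to Theorem 1 that we know. Proposition 1 is essentially their Claim 2.3, which they apply in every round. We apply it once, and the linear inequality (3) replaces their recurrence (Lemma 2.4) and integral estimate (Claim 2.2). Both earlier analyses bound the greedy value against the optimum of the *relaxed* problem. Our Theorem 2 does not, because Theorem 1 only requires the optimum of the original problem.

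Bounding both the value gained and the value missed by the final prices is a known technique in online routing and posted-price auctions (Awerbuch, Azar, and Plotkin 1993; Bartal, Gonen, and Nisan 2003). Krysta and Vöcking (2012) combine it with logarithmic overselling and random rounding. Those algorithms fix the scale of their prices in advance. Our observation is that a run of Algorithm 1 admits the same analysis afterwards, with the scale read off the first rejected item, much as in the textbook treatment of fractional knapsack. The Markov estimate in Theorem 3 comes from Bansal et al. (2012). We only merge the two deletion events that Bjorck et al. estimate separately.

Algorithm 3 combines a price update in the style of Buchbinder and Naor (2009) with the idea of letting later items displace earlier ones, as in streaming matching (Paz and Schwartzman 2017; Levin and Wajc 2021). Chan et al. (2017) give a deterministic online algorithm with factor $\mathcal{O}(k/\delta^2)$ when all weights are at most $1-\delta$. Theorem 4 allows all weights in $[0,1]$, but it uses randomness and loses a logarithm of $k$.

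## Conclusions

We have proved the $\mathcal{O}(k\log m)$ guarantee of Bjorck et al. for their own algorithms, using one price threshold, one telescoping sum and one application of Markov's inequality. Building the prices directly reduces the number of evaluations to $n+1$ and removes the dependence of the approximation factor on the number of constraints.
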